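# Symbolic Recovery of Differential Equations: One Solution Can Rule Out Every Other Continuous Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of $u^{(n)}=F(u,\dots,u^{(n-1)})$ determines $F$ among all continuous functions exactly when $(u,\dots,u^{(n-1)})$ traces a dense curve in $\mathbb R^n$. Scholl, Bacho, Boche and Kutyniok proved this criterion and concluded that it is never met in orders two and three. We determine how far this negative conclusion extends. In every order $n\ge3$ we construct an algebraic $F$, of any prescribed finite smoothness, that is determined by almost every one of its solutions. In order three we also construct a real-analytic $F$ with this property. In order two the negative conclusion holds precisely for the moduli of continuity that satisfy Osgood's condition. Finally, in every dimension $d\ge3$ we give an explicit polynomial system with integer coefficients for which almost every orbit is dense in $\mathbb R^d$.

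## 1 Introduction

Symbolic recovery infers a differential equation from an observed solution [5]. Its output can be trusted only if no competing equation explains the same observation. For an autonomous ODE
$$u^{(n)}=F(u,u',\dots,u^{(n-1)}),\tag{1}$$
the strongest natural guarantee is that no other continuous right-hand side fits the data. This often fails.

**Example 1.** The function $u=\cos t$ solves $u'''=-u'$. It also solves $u'''=-u'+H(u+u'')$ for every continuous $H$ with $H(0)=0$.

Scholl et al. [17, Proposition 1 and Theorem 4] show that the guarantee holds if and only if the curve $(u,\dots,u^{(n-1)})$ is dense in $\mathbb R^n$. For $n=1$ this means that $u$ is surjective. For $n=2$ they deduce from the curve having measure zero that it is not dense, and they carry this conclusion over to $n=3$ [17, Sections 3.1.2 and 3.1.3].

A null set can be dense, so the deduction has a gap. One might still expect the conclusion to hold for the algebraic and analytic equations that their framework is designed for. We prove that it does not.

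### 1.1 Related Work

**Identifiability.** The criteria of [17] were extended to noisy data in [11]. Finite dictionaries are treated in [4], and quantitative bounds for classes of ODEs are given in [15]. The closest work is that of Shumaylov et al. [18]. They show that a first-order system is identifiable among continuous systems exactly when it is topologically transitive. They also show that the Lorenz system is identifiable among *analytic* systems. Identifiability among continuous systems on $\mathbb R^d$ requires more, namely an orbit that is dense in the whole space.

**Dense orbits.** Sidorov [19] constructed smooth transitive flows on all domains of dimension at least three. Polynomial fields with dense leaves are known in complex space and complex time [14]. Neither result gives a real algebraic equation or the scalar form (1), which is a substantial restriction on a flow [7]. We know of no earlier example with a dense orbit among algebraic or analytic equations (1) with $n\geq 3$, or among polynomial fields on $\mathbb R^d$ with $d\geq 3$.

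**Skew products.** Our source of density is classical. Transitive skew products over rotations appear in [2, 9, 20]. Approximation by periodic motions and its Baire category form come from [1, 8]. The argument for step functions with well separated jumps in Section 5 follows [6, 13]. Our contribution is to realize such dynamics by scalar algebraic, scalar analytic and polynomial equations on all of Euclidean space.

### 1.2 Our Contributions

**Definition 1 (Uniqueness).** Let $F$ be continuous. A solution $u$ of (1) on an interval *identifies* $F$ if it solves (1) for no other continuous right-hand side. Equivalently, its orbit $(u,\dots,u^{(n-1)})$ is dense in $\mathbb R^n$. A locally Lipschitz equation is *almost surely identifiable* if, for Lebesgue almost every initial value, the forward and the backward orbit are both dense. We use the same terms for systems $x'=P(x)$.

For $n\ge2$ a dense half-orbit exists for infinite time, because a half-orbit that blows up is a closed null set. As in [17], a function $F$ is *algebraic* if $Q(x,F(x))\equiv0$ for an irreducible real polynomial $Q$. Table 1 lists our results.

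**Table 1.** Identification among all continuous laws by a single solution.

| Equation | Right-hand side | Result | Theorem |
|---|---|---|---|
| Order $n\ge3$ | Algebraic and $C^p$, any $p<\infty$ | Can be almost surely identifiable | 1 |
| Order $3$ | Real-analytic | Can be almost surely identifiable | 2 |
| Order $2$ | Osgood modulus, e.g. locally Lipschitz | Never identified | 3 |
| Order $2$ | Any other concave modulus | Can be identified | 3 |
| System in $\mathbb R^d$, $d\ge3$ | Polynomial over $\mathbb Z$ | Can be almost surely identifiable | 4 |

Thus, for locally Lipschitz equations, two is the only order in which identification is impossible.

### 1.3 Outline

Section 2 constructs the algebraic equations, and Section 3 derives an analytic one from the same construction. Section 4 settles order two. Section 5 treats polynomial systems. Appendix A contains the Jacobian estimate needed in order three.

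## 2 Uniqueness of Algebraic ODEs

Write $X_F=(x_2,\dots,x_n,F)$ for the *companion field* of (1), and let vector fields act on functions as derivations. We repeatedly use the following observation. Let $X$ be a vector field and $u$ a function on an $n$-manifold. If
$$J=(u,Xu,\dots,X^{n-1}u)\tag{2}$$
is a diffeomorphism onto an open subset of $\mathbb R^n$, then it carries $X$ to $X_F$ with $F=(X^nu)\circ J^{-1}$.

A map is *Nash* if it is real-analytic and semialgebraic. We regard $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ as an algebraic subset of $\mathbb C^2$.

### 2.1 An Algebraic Skew Product

Fix $m\ge1$ and numbers $\beta_1,\dots,\beta_m$ that, together with $2\pi$, are linearly independent over $\mathbb Q$. Define $c:\mathbb T^2\to\mathbb R^m$ by
$$c_l(\theta)=\sum_{j,q\ge1}2^{-j-q}\cos\big(j(\theta_1+\beta_l)-q\theta_2\big).$$
Each $c_l$ is the real part of a product of two geometric series, so $c$ is Nash. On $\mathbb T^2\times\mathbb R^m$ consider
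$$\theta'=(1,\alpha),\qquad \sigma'=c(\theta).\tag{3}$$

**Lemma 1.** There is a dense set $\mathcal G_m\subset(0,\infty)$ of irrational numbers with the following property. For $\alpha\in\mathcal G_m$, almost every $\theta$ and every $\sigma$, both half-orbits of $(\theta,\sigma)$ under (3) accumulate at every point.

*Proof.* Fix $v\in\mathbb Q^m\setminus\{0\}$ and a rational $\varepsilon>0$. Choose $\delta\in(0,1)$ with $3\delta(|v|+\delta)+\delta<\varepsilon$. By minimality of the rotation by $(\beta_l)_l$, the integers $j\ge1$ with
$$\big|(\cos j\beta_l)_l-v/|v|\big|<\delta$$
form a set with bounded gaps. Call $j/q$ *good* if $j$ lies in this set and $q$ is a prime not dividing $j$. For every $Q$, the good fractions with $q>Q$ are dense in $(0,\infty)$.

Let $\alpha=j/q$ be good. Then $\theta(t)$ has period $2\pi q$. Over one period, only the terms of $c$ indexed by multiples of $(j,q)$ contribute. Hence $\sigma$ increases by $\lambda b$, where
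$$\lambda=2\pi q\,2^{-j-q},\qquad b_l=\cos(j\theta_1-q\theta_2+j\beta_l)+O(2^{-q}).$$
Put $W_{j/q}=\{\theta:\operatorname{dist}(j\theta_1-q\theta_2,2\pi\mathbb Z)\le\delta/\sqrt m\}$. For large $q$ we have $\lambda<\delta$, and $|b-v/|v||<3\delta$ on $W_{j/q}$. Therefore, for $\theta\in W_{j/q}$, the orbit is at distance less than $\varepsilon$ from $(\theta,\sigma\pm v)$ at the times $\pm2\pi q\lceil|v|/\lambda\rceil$. By compactness of $W_{j/q}$, this remains true for all $\alpha$ in an open interval $I_{j/q}$ around $j/q$.

The set $\bigcap_Q\bigcup_{q>Q}I_{j/q}$ is a dense $G_\delta$. Let $\mathcal G_m$ consist of the irrational numbers that lie in this set for all $v$ and $\varepsilon$. It is dense by Baire's theorem.

For fixed $v$ and $\varepsilon$, the sets $W_{j/q}$ have the same positive measure. They are pairwise independent, since two non-parallel integer vectors define a measure-preserving endomorphism of $\mathbb T^2$. Let $\alpha\in\mathcal G_m$. By the Borel–Cantelli lemma for pairwise independent events, almost every $\theta$ lies in sets $W_{j/q}$ with $\alpha\in I_{j/q}$ and $q$ arbitrarily large.

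Varying $v$ and $\varepsilon$, we see that both limit sets of $(\theta,\sigma)$ contain $\{\theta\}\times\mathbb R^m$. They are closed and invariant, and $\alpha$ is irrational, so they are the whole space. ∎

### 2.2 Perturbing Integrable ODEs

**Definition 2.** A Nash function $F_0:\mathbb R^n\to\mathbb R$ is *toral with ratio $\alpha$* if there are a closed, nowhere dense, semialgebraic set $Z$, a Nash diffeomorphism $(\theta,\tau):\mathbb R^n\setminus Z\to\mathbb T^2\times\mathbb R^{n-2}$, and a positive Nash function $H$ on $\mathbb R^n\setminus Z$ such that
$$X_{F_0}\theta=H\cdot(1,\alpha),\qquad X_{F_0}\tau=0 .$$

Such an equation has $n-2$ conserved quantities. The next result destroys all of them while keeping the scalar form.

**Proposition 1.** Let $n\ge3$, and let $F_0$ be toral with ratio $\alpha\in\mathcal G_{n-2}$. For every $1\le p\le\infty$ there is an almost surely identifiable $F\in C^p(\mathbb R^n)$ that is analytic outside $Z$ and equals $F_0$ on $Z$. If $p<\infty$, then $F$ can be chosen algebraic.

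*Proof.* First let $p<\infty$. Write $X_0=X_{F_0}$ and $\langle\tau\rangle=1+|\tau|^2$. For an integer $L\ge1$ and $0<\delta\le1$, let $S(\tau)=\delta^{-1}\langle\tau\rangle^L\tau$. This is a Nash diffeomorphism of $\mathbb R^{n-2}$, and
$$M(\tau):=DS(\tau)^{-1}=\delta\langle\tau\rangle^{-L}\Big(I-\frac{2L\,\tau\tau^{T}}{1+(2L+1)|\tau|^2}\Big).$$
Each derivative of $M$ is $O(\delta\langle\tau\rangle^{-L})$, with a constant independent of $\delta$. On $\mathbb R^n\setminus Z$ define
$$X=X_0+H\sum_l\big(M(\tau)c(\theta)\big)_l\,\partial_{\tau_l}.$$
In the coordinates $(\theta,\sigma)$ with $\sigma=S(\tau)$, this is the field (3) multiplied by $H>0$. By Lemma 1, almost all of its half-orbits are dense.

It remains to restore the scalar form. Let $E_j=X^jx_1-X_0^jx_1$ for $0\le j\le n$. Every $x$-derivative of $E_j$ of order at most $p$ is a polynomial without constant term in the entries of $M$ and their $\tau$-derivatives. The coefficients form a finite family of Nash functions on $\mathbb R^n\setminus Z$ that does not depend on $L$ or $\delta$.

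A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially [3, Proposition 2.6.2]. We apply this on $\mathbb T^2\times\mathbb R^{n-2}$. Writing $d(x)=\min(1,\operatorname{dist}(x,Z))$, we obtain an integer $L_0\geq 1$ such that all the coefficients and $1/d$ are $O(\langle\tau\rangle^{L_0})$. The choice $L=3L_0$ gives
$$|\partial^\gamma E_j|\le C\delta\,d^2\qquad(|\gamma|\le p).$$
Hence each $E_j$, extended by zero to $Z$, is of class $C^p$.

For small $\delta$, the map $J=\mathrm{id}+(E_0,\dots,E_{n-1})$ satisfies $\|DJ-I\|\le\frac12$. It is therefore a $C^p$ diffeomorphism of $\mathbb R^n$, and it fixes $Z$ pointwise. Outside $Z$ it is the map (2) for $u=x_1$. So it carries $X$ to $X_F$, where
$$F=(F_0+E_n)\circ J^{-1}.$$
Since $Z$ is a null set, $F$ is almost surely identifiable.

The function $F$ is Nash on the connected set $\mathbb R^n\setminus Z$. It thus satisfies an irreducible polynomial equation there, and by continuity everywhere.

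For $p=\infty$ take $S(\tau)=\delta^{-1}e^{|\tau|^2}\tau$. Then every derivative of $M$ is $O(\delta\langle\tau\rangle^{-L})$ for every $L$, and the same argument applies. ∎

### 2.3 ODEs of Order $n\ge3$

From order four on, linear equations are toral. A linear equation of order three has at most one frequency, so this case needs a nonlinear construction.

**Proposition 2.** For every sufficiently large $\alpha$ there is a toral $F_0:\mathbb R^3\to\mathbb R$ with ratio $\alpha$. Its set $Z$ consists of one non-constant periodic orbit and one orbit that is a properly embedded line.

*Proof.* We start from a linear flow on the three-sphere with an arc of one orbit removed, in the following coordinates. For $(a,w)\in\mathbb R\times\mathbb C$ and $r=|w|$, let $\mu$ be the positive root of
$$a^2\mu^2+(1-r^2)^2\mu^4+r^2\mu^8=1.\tag{4}$$
The left side increases from $0$ to $\infty$ with positive derivative, so $\mu$ is Nash on $\mathbb R^3$. Put
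$$\eta=a\mu,\qquad \zeta=\mu w,\qquad \nu=|\zeta|^2,\qquad \xi=\mu^2-\nu,$$
$$k=2\mu^2+6\nu,\qquad h=(k^2+\eta^4)^{-1/2},\qquad \Omega=\alpha hk.$$
Let $z_1=\xi+i\eta$ and $z_2=\mu^3\zeta$. The variables $(\mu,\eta,\zeta)$ identify $\mathbb R^3$ with the hypersurface $\{\mu>0,\ |z_1|^2+|z_2|^2=1\}$. Define
$$X\mu=-h\eta\mu,\qquad X\eta=hk\xi,\qquad X\zeta=(3h\eta+i\Omega)\zeta.\tag{5}$$
Then $X\xi=-hk\eta$, and consequently
$$Xz_1=ihk\,z_1,\qquad Xz_2=i\alpha hk\,z_2 .$$
So $X$ is tangent to the hypersurface and is a nowhere vanishing Nash field on $\mathbb R^3$.

The set $\{z_1z_2=0\}$ consists of the circle $\{a=0,\ r=1\}$ and the line $\{w=0\}$, each of which is an orbit. On its complement, $\theta_j=\arg z_j$ and $\tau=|z_1/z_2|-|z_2/z_1|$ define a Nash diffeomorphism onto $\mathbb T^2\times\mathbb R$. Indeed, they determine $z_1$ and $z_2$, and $\mu^2$ is the unique root $s>\max(\xi,0)$ of $s^3(s-\xi)=|z_2|^2$, which is simple. Moreover, $X\theta=hk\cdot(1,\alpha)$ and $X\tau=0$.

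Let $u=a+\alpha^{-1/2}\operatorname{Re}w$. Lemma 3 in Appendix A shows that $J=(u,Xu,X^2u)$ is a diffeomorphism of $\mathbb R^3$ for large $\alpha$. Then $F_0=(X^3u)\circ J^{-1}$ has the stated properties. ∎

**Theorem 1 (Uniqueness for algebraic ODEs).** For every $n\ge3$ and $1\le p<\infty$ there is an algebraic function $F\in C^p(\mathbb R^n)$ for which (1) is almost surely identifiable. It is analytic outside a semialgebraic set of codimension two.

*Proof.* For $n=3$, choose a large $\alpha\in\mathcal G_1$ and combine Propositions 1 and 2.

For $n\ge4$, let $s=\lfloor n/2\rfloor$ and $\alpha\in\mathcal G_{n-2}$. Let $F_0$ be linear with characteristic roots $\pm i\alpha,\pm i,\pm2i,\dots,\pm(s-1)i$, together with $0$ if $n$ is odd. In suitable linear coordinates the equation reads
$$z_0'=i\alpha z_0,\qquad z_j'=ijz_j\quad(1\le j<s),\qquad b'=0,$$
where the real coordinate $b$ occurs only for odd $n$. Take $Z=\{z_0z_1=0\}$ and $\theta=(\arg z_1,\arg z_0)$. Let $\tau$ consist of
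$$|z_0|-|z_0|^{-1},\qquad |z_1|-|z_1|^{-1},\qquad z_je^{-ij\theta_1}\ \ (2\le j<s),\qquad b .$$
This shows that $F_0$ is toral with ratio $\alpha$, and Proposition 1 applies. ∎

## 3 Uniqueness of Analytic ODEs

In order three, the smooth equation of Proposition 1 is analytic outside two orbits. Near a properly embedded non-periodic orbit, a flow box makes any smooth field analytic. We therefore cut the periodic orbit open by removing a ray. The next lemma preserves the scalar form under this operation. It adapts the contact-geometric device of pushing along a Legendrian arc. We write $(x,y,z)$ for $(u,u',u'')$.

**Lemma 2.** Let $X$ be a smooth companion field on $\mathbb R^3$, and let $\Sigma=\{(x_0,y_0,z):z\ge z_0\}$ with $y_0>0$. There is a smooth diffeomorphism $\Phi:\mathbb R^3\setminus\Sigma\to\mathbb R^3$ that carries $X$ to a positive multiple of a smooth companion field.

*Proof.* In $\{y>0\}$ use the coordinates $t=x-x_0$, $E=(y^2-y_0^2)/2$ and $z$. There, a field is a positive multiple of a companion field exactly when $t$ increases and $dE/dt=z$ along its orbits. Call a diffeomorphism with compact support in $\{y>0\}$ *admissible* for such a field if the image field has the same property.

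We first move points slightly along the vertical line $t=E=0$. Fix a smooth cutoff $0\le\chi\le1$ that is supported in $[-1,1]$ and equals $1$ near $0$. Let $\psi\in C_c^\infty(\mathbb R)$ satisfy $\|\psi'\|_\infty\|(s\chi(s))'\|_\infty\le\frac12$. Near the part of the line with $z\in\operatorname{supp}\psi$, label each orbit by its values $(A,B)$ of $(E,z)$ at $t=0$. Then $E(t;A,B)=A+Bt+O(t^2)$. Put
$$\tilde E=E+t\,\psi(B)\,\chi(t/\delta^2)\,\chi(A/\delta).$$
For $|t|\le\delta^2$ and $|A|\le\delta$ we have
$$\tilde E_A=1+O(\delta),\quad \tilde E_B=O(\delta^2),\quad \tilde E_{tA}=O(\delta^{-1}),\quad \tilde E_{tB}\ge\tfrac12-O(\delta^2).$$
For small $\delta$, the map $(t,E,E_t)\mapsto(t,\tilde E,\tilde E_t)$ is thus a local diffeomorphism. It is the identity outside a compact set, so it is a global diffeomorphism. It is admissible and acts on the line by $z\mapsto z+\psi(z)$.

The bound on $\psi'$ does not depend on the field. By composing finitely many such maps, we can move any point of the line up by $1$ while preserving the line. The support can be kept in any given neighbourhood of the traversed segment.

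Let $N_j$ be the $1/j$-neighbourhood of $\Sigma$. Set $\Phi_0=\mathrm{id}$ and $\Phi_j=\Psi_j\circ\Phi_{j-1}$, where $\Psi_j$ is such a composition that is admissible for the current field. We choose $\Psi_j$ to raise the endpoint of $\Phi_{j-1}(\Sigma)$ from $z_0+j-1$ to $z_0+j$, with support in $\Phi_{j-1}(N_j)\cap\{z>z_0+j-2\}$.

Then $\Phi_j$ is locally eventually independent of $j$ on $\mathbb R^3\setminus\Sigma$. The same holds for $\Phi_j^{-1}$ on $\mathbb R^3$, and its eventual values avoid $\Sigma$. The limit $\Phi$ is the required map. ∎

**Theorem 2 (Uniqueness for analytic ODEs).** There is a real-analytic function $F:\mathbb R^3\to\mathbb R$ for which $u'''=F(u,u',u'')$ is almost surely identifiable.

*Proof.* Let $X$ be the companion field given by Propositions 1 and 2 with $p=\infty$. Choose a point with $y>0$ on the periodic orbit in $Z$. Let $\Sigma$ be the upward vertical ray from this point, and set $V=\mathbb R^3\setminus\Sigma$. The set $Z\cap\Sigma$ is finite, because it is semialgebraic and $X$ is nowhere tangent to $\Sigma$. Hence $Z\cap V$ is a finite union of orbits, each a properly embedded line in $V$.

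We give $V$ a new analytic structure. For each such orbit $\Gamma$, with time interval $I$, choose a small planar disc $D$ that is transverse to $X$ and meets $Z$ only at its centre $o\in\Gamma$. The flow map $(t,q)\mapsto\phi_t(q)$, $q\in D$, is a local diffeomorphism and embeds $I\times\{o\}$ as a closed subset of $V$. It therefore embeds a neighbourhood of $I\times\{o\}$.

This map is analytic where $q\ne o$, since those orbits avoid the invariant set $Z$. These flow boxes, together with the identity chart on $V\setminus Z$, thus form an analytic atlas compatible with the smooth structure. The field $X$ is analytic in this atlas, because it equals $\partial_t$ in each flow box.

By Lemma 2 there are smooth functions $u$ and $h>0$ on $V$ such that
$$J=\big(u,\ hXu,\ (hX)^2u\big)$$
is a diffeomorphism onto $\mathbb R^3$. We use two standard facts [12, Chapter 2, §§1 and 5]. Diffeomorphisms form an open set in the strong Whitney $C^1$ topology. By the Grauert–Morrey theorem, the analytic functions on an analytic manifold are dense in the strong $C^3$ topology.

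We may therefore take $u$ and $h$ analytic. Then $F=((hX)^3u)\circ J^{-1}$ is analytic on $\mathbb R^3$, and $J$ carries $hX$ to $X_F$. The orbits of $X$ that meet $\Sigma$ form a null set, and all others remain in $V$. So almost all half-orbits of $X_F$ are dense. ∎

## 4 Second Order ODEs $u''=F(u,u')$

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. We say that $F$ *has local modulus $\omega$* if $|F(q)-F(q')|\le C_K\,\omega(|q-q'|)$ on every compact set $K$.

The negative half of the next theorem is classical planar dynamics. The positive half uses merging and branching solutions, as in the non-uniqueness examples of Lavrentiev and Hartman [10, Chapter II].

**Theorem 3 (Uniqueness for second order ODEs).** There is an $F:\mathbb R^2\to\mathbb R$ with local modulus $\omega$ that is identified by one of its solutions if and only if $\int_0^1ds/\omega(s)<\infty$.

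*Proof.* "$\Rightarrow$" Suppose that the integral diverges. By Osgood's theorem, the field $(y,F(x,y))$ has unique solutions [10, Chapter III]. The successive crossings of an orbit with the transversal $\{0\}\times[1,2]$ then form a monotone sequence [10, Chapter VII]. A dense orbit would cross this segment in a dense set, which is impossible.

"$\Leftarrow$" Let $r=\sqrt{x^2+y^2}$. For $j\in\mathbb Z$ put $r_j=2^j$, $T_j=\int_0^{r_j/2}ds/\omega(s)$, and
$$B_j=\{|x|\le r_j/4,\ \ r_j/2\le r\le2r_j,\ \ (-1)^jy>0\}.$$
These sets have disjoint interiors. Fix a Lipschitz cutoff $\chi\geq 0$ that is supported in $[\frac12,2]$ and equals $1$ on $[\frac35,\frac32]$. Define
$$g_j(x,r)=\frac{2\pi T_j}{r_j}\,\sin\Big(\frac{4\pi x}{r_j}\Big)\,\chi\Big(\frac r{r_j}\Big)\operatorname{sgn}(r-r_j)\,\omega(|r-r_j|).$$
Set $F=-x+rg_j$ on $B_j$, and $F=-x$ elsewhere.

Concavity gives $\min(1,s/r_j)\,\omega(r_j)\le\omega(s)$. Hence $rg_j$, extended by zero outside $B_j$, has modulus $CT_j\omega$ with $C$ independent of $j$. The numbers $T_j$ are bounded over the sets $B_j$ that meet a given compact set. So $F$ has local modulus $\omega$.

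Solutions rotate on circles outside the sets $B_j$ and satisfy $dr/dx=g_j$ inside $B_j$. This scalar equation is invariant under $x\mapsto-x$, so a solution can always leave $B_j$ with the radius at which it entered.

If it enters with radius in $I_j=[\frac35r_j,\frac32r_j]$, then it reaches $r_j$ by the time $x=0$, by the choice of $T_j$. By symmetry it can then leave with any radius in $I_j$. Consecutive intervals $I_j$ overlap, and together they cover $(0,\infty)$. So finitely many revolutions lead from any radius to any other.

By Peano's theorem, every point other than the origin lies on some revolution. Concatenating revolutions yields one solution that passes through a dense sequence of points. ∎

## 5 Uniqueness of Polynomial Systems

For systems we can obtain polynomials with integer coefficients and avoid the parameter chosen by Baire's theorem. Dimension two is excluded by the transversal argument above.

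**Theorem 4 (Uniqueness for polynomial systems).** For every $d\ge3$ there is an explicit $P\in\mathbb Z[x_1,\dots,x_d]^d$ for which $x'=P(x)$ is almost surely identifiable.

We use three facts about a mean-zero step function $\psi:\mathbb R/\mathbb Z\to\mathbb R^m$ over an irrational rotation by $\alpha$. Here $\psi^{(q)}$ is the $q$-th Birkhoff sum, and $q$ runs through the denominators of the convergents of $\alpha$.

1. The sums $\psi^{(q)}$ are uniformly bounded (Denjoy–Koksma inequality; see [6, Section 2.1]).
2. The essential values of $\psi$ form a closed subgroup of $\mathbb R^m$. The map $(y,\sigma)\mapsto(y+\alpha,\sigma+\psi(y))$ is conservative, and it is ergodic exactly when this subgroup is $\mathbb R^m$ ([16]; [6, Section 2.2]).
3. If, for infinitely many $q$, the sum $\psi^{(q)}$ equals $v$ on a set of measure at least a fixed $\delta>0$, then $v$ is an essential value ([13]; [6, Lemma 2.9]).

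*Proof of Theorem 4.* **The field.** Let $m=d-2$, $\rho=x_1^2+x_2^2$ and $R=(\rho-1)^2+2x_3^2$. Put
$$\theta_1=\arg(x_1+ix_2),\quad \theta_2=\arg(\rho-1+i\sqrt2\,x_3),\quad \sigma=\big(\log(\rho/R),x_4,\dots,x_d\big).$$
This is a diffeomorphism from $\{\rho R\ne0\}$ onto $\mathbb T^2\times\mathbb R^m$. Indeed, for fixed $\theta$ we have $R=s^2$ and $\rho=1+s\cos\theta_2$ with $s>0$. On the interval where $\rho>0$, the quotient $\rho/R$ decreases from $\infty$ to $0$ with derivative $-(1+\rho)/s^3$.

For $1\le j\le2m$ let $f_j=\sin(2^j\theta_1)+ib_j\sin2\theta_2$, where
$$(b_{2l-1},v_{2l-1})=(1,\sqrt2\,e_l),\qquad (b_{2l},v_{2l})=(\sqrt2,e_l)$$
and $e_1,\dots,e_m$ is the standard basis. On $W=\{\rho R\neq0,\ \prod_jf_j\ne0\}$ define $X$ by
$$\theta_1'=1,\qquad\theta_2'=\sqrt2,\qquad\sigma'=\sum_{j=1}^{2m}v_j\,(\arg f_j)'.\tag{6}$$

The functions $\sin(2^j\theta_1)$ and $\sqrt2\sin2\theta_2=4x_3(\rho-1)/R$ lie in $\mathbb Q(x)$. So the forms $d\theta_1$, $d\theta_2/\sqrt2$, $d\sigma$ and $v_j\,d\arg f_j$ have coefficients in $\mathbb Q(x)$, with denominators that do not vanish on $W$. Solving (6) by Cramer's rule gives $X=P_0/Q$, with integer polynomials and $Q\ne0$ on $W$. The polynomial field $P=QP_0=Q^2X$ has the same oriented orbits in $W$. It suffices to show that almost all half-orbits of (6) are dense.

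**The return map.** Almost every line of slope $\sqrt2$ in $\mathbb T^2$ avoids the finitely many zeros of the $f_j$. On the section $\theta_1=2\pi/3$ use the coordinate $y=\theta_2/2\pi$, whose return map is $y\mapsto y+\sqrt2$. The real part of $f_j$ is a non-zero constant on the section, so $\arg f_j$ has a continuous branch $g_j$ there. Between two returns, $\arg f_j$ increases by
$$g_j(y+\sqrt2)-g_j(y)+2\pi N_j(y),$$
where $N_j$ is an integer-valued step function.

The zeros of $f_j$ are non-degenerate, so $\nabla\arg f_j$ is integrable on $\mathbb T^2$. Its first component is odd in $\theta_2$, and its second is odd in $\theta_1$. Hence $N_j$ has mean zero. After replacing $\sigma$ by $\sigma-\sum_j v_jg_j(y)$, the return map becomes the skew product with $\psi=2\pi\sum_jN_jv_j$.

Write each zero of $\prod_jf_j$ as $2\pi(a,b)$, with $a\in(\frac13,\frac43)$ and $a,b$ rational. It produces a jump of $N=(N_j)_j$ at $y=b-\sqrt2(a-\frac13)$. For distinct zeros, these points differ by elements of $\mathbb Q(\sqrt2)\setminus\mathbb Z[\sqrt2]$. The $j$-th component of the jump is $\pm1$ if $f_j$ vanishes at that zero, and $0$ otherwise.

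At $(\pi/2^i,0)$, exactly the $f_j$ with $j\ge i$ vanish. So the jumps of $N$ generate $\mathbb Z^{2m}$, and the jumps of $\psi$ generate the dense subgroup $2\pi\mathbb Z[\sqrt2]^m$ of $\mathbb R^m$.

**Ergodicity.** By fact 1, the sums $N^{(q)}$ take their values in a finite set independent of $q$. Their discontinuities are the points $y_0-i\sqrt2$ with $0\le i<q$, where $y_0$ is a discontinuity of $N$. By Liouville's inequality for $\sqrt2$, these points are separated by at least $c/q$ for some $c>0$.

Fix $y_0$, with jump $v$. At a fixed positive fraction of its $q$ translates, $N^{(q)}$ has one and the same left limit $e$. Hence $N^{(q)}$ takes each of the values $e$ and $e+v$ on a set whose measure is bounded below. Along a subsequence, $e$ does not depend on $q$.

By facts 2 and 3, every jump of $\psi$ is a difference of essential values, and so the skew product is ergodic. Since it is also conservative, almost every orbit visits every non-empty open set infinitely often in both time directions. The same then holds for the flow (6). ∎

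## 6 Conclusion

The density criterion of [17] can be met by very regular equations, and by almost all of their solutions. The negative conclusion drawn from it holds in order two under Osgood's condition. It cannot be extended to a weaker concave modulus, to algebraic equations of any higher order, to analytic equations of order three, or to integer polynomial systems in dimension at least three.

Our results concern exact observations over infinite time. They leave open whether a *scalar polynomial* equation of order at least three can have a dense orbit. The function in Theorem 1 is not shown to be analytic everywhere, and the function in Theorem 2 is not shown to be algebraic.

## Appendix A: The Jacobian in Order Three

We keep the notation of Proposition 2 and put $\varepsilon=\alpha^{-1/2}$, so that $u=a+\varepsilon\operatorname{Re}w$.

**Lemma 3.** For all sufficiently large $\alpha$, the map $J=(u,Xu,X^2u)$ is a diffeomorphism of $\mathbb R^3$.

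*Proof.* By Hadamard's theorem, it suffices to show that $J$ is proper and that its Jacobian has no zeros. All implied constants below are independent of the point and of $\alpha\geq1$.

**Step 1: Bounds.** Equation (4) reads $\eta^2+\xi^2+\mu^6\nu=1$. It gives $|\eta|\le1$ and $\mu^2,\nu\le2$, so $(\eta,\mu^2,\nu)$ ranges over a set with compact closure. Let $\mathcal A$ be the algebra of functions of these three variables that are smooth near that closure. Let $\mathcal I$ be the ideal generated by $\mu^2$ and $\nu$. Elements of $\mathcal I^j$ are $O(k^j)$. All elements of $\mathcal A$ used below are independent of $\alpha$.

Put $\Delta=2\eta^2+4\xi^2+8\mu^6\nu\ge2$. Since $1-\eta^2\in\mathcal I^2$, the function $k^2+\eta^4$ is bounded away from zero. Moreover,
$$\eta^2,\ h,\ 2/\Delta\ \in\ 1+\mathcal I^2,\qquad \Omega\asymp\alpha k .$$
Let $\Lambda=r\partial_r$ and $\partial=\mu^{-1}\partial_a$. Differentiating (4) gives
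$$\Lambda\log\mu=\frac{\nu(4\xi-2\mu^6)}{\Delta}\in\nu\mathcal I,\qquad \partial\log\mu=-\frac{2\eta}\Delta,\qquad\partial\eta=1-\frac{2\eta^2}\Delta\in\mathcal I^2 .$$
In particular, $\Lambda\eta,\Lambda\mu^2\in\nu\mathcal I$ and $\Lambda\nu\in2\nu+\nu\mathcal I$. Together with (5), this shows that $X$, $\partial$ and $\Lambda$ map $\mathcal A$ into $\mathcal I$ and preserve $\mathcal I^2$. It also shows that $\Lambda\mathcal I^2\subset\nu\mathcal I$.

**Step 2: The Jacobian matrix.** By (5), $X^ja=A_j/\mu$ with $A_0=\eta$ and
$$A_1=h(k\xi+\eta^2)\in1+\mathcal I^2,\qquad A_2=XA_1+h\eta A_1\in\eta+\mathcal I^2 .$$
For $j=1,2$ it follows that
$$\partial_aX^ja=\partial A_j-A_j\,\partial\log\mu=\eta^j+O(k^2),\qquad \partial_rX^ja=\frac{\Lambda A_j-A_j\Lambda\log\mu}{\sqrt\nu}=O(k).$$
Likewise $X^jw=\kappa_jw$, with
$$\kappa_0=1,\qquad\kappa_1=4h\eta+i\Omega,\qquad\kappa_2=\kappa_1^2+X\kappa_1 .$$
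Since $\Omega\in\alpha\mathcal I$, we have $r\partial_a\kappa_j=\sqrt\nu\,\partial\kappa_j=O(\Omega(1+\Omega)^{j-1})$ for $j=1,2$.

Write $w=re^{i\phi}\ne0$, and differentiate $J$ along $\partial_a$, $\varepsilon^{-1}\partial_r$ and $(\varepsilon r)^{-1}\partial_\phi$. Row $j$ of the resulting matrix is
$$R_j=\Big(\eta^j,\ \ \operatorname{Re}\big(e^{i\phi}(1+\Lambda)\kappa_j\big),\ \ -\operatorname{Im}\big(e^{i\phi}\kappa_j\big)\Big)$$
plus an error. The error vanishes for $j=0$. For $j=1,2$ it is $O(\varepsilon\Omega(1+\Omega)^{j-1})$, because $k/\varepsilon=\varepsilon\alpha k=O(\varepsilon\Omega)$. Since $R_j=O((1+\Omega)^j)$, we obtain
$$\varepsilon^{-2}\det DJ=\det(R_0,R_1,R_2)+O\big(\varepsilon\Omega(1+\Omega)^2\big).\tag{7}$$
From now on write $C=\cos\phi$ and $S=\sin\phi$.

**Step 3: Small $k$.** Here $\eta=s+O(k^2)$ with $s=\pm1$. Split $\Omega=\Omega_1+\Omega_2$, where $\Omega_1=2\alpha h\mu^2$ and $\Omega_2=6\alpha h\nu$. Modulo $\alpha\mathcal I^2$ we have
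$$X\Omega\equiv\eta(-2\Omega_1+6\Omega_2),\qquad\Lambda\Omega_1\equiv0,\qquad\Lambda\Omega_2\equiv2\Omega_2 .$$
Hence
$$\kappa_2\in16-\Omega^2+i\eta(6\Omega_1+14\Omega_2)+\mathcal I^2+i\alpha\mathcal I^2.$$
Abbreviate $K_t=\Omega_1+t\Omega_2$. Up to errors $O(k\Omega(1+\Omega)^{j-1})$ in rows $j=1,2$, the rows $R_0,R_1,R_2$ form the matrix
$$\begin{pmatrix}1&C&-S\\ s&4sC-SK_3&-4sS-C\Omega\\ 1&C(16-\Omega K_5)-sS(6\Omega_1+42\Omega_2)&-S(16-\Omega^2)-sC(6\Omega_1+14\Omega_2)\end{pmatrix}.$$
Replace $R_2$ by $R_2-5sR_1+4R_0$, and then $R_1$ by $R_1-sR_0$. The determinant becomes
$$\det\begin{pmatrix}3sC-SK_3&-3sS-C\Omega\\-C\Omega K_5-sSK_{27}&S\Omega^2-sCK_9\end{pmatrix}=-\big(PC^2+QS^2+sBCS\big),$$
where
$$P=3K_9+\Omega^2K_5,\qquad Q=3K_{27}+\Omega^2K_3,\qquad B=28\Omega_1\Omega_2+12\Omega_2^2 .$$
We have $PQ\ge(5\Omega^2\Omega_2)(81\Omega_2)\ge(20\Omega\Omega_2)^2$, and therefore $0\le B\le28\Omega\Omega_2\le1.4\sqrt{PQ}$. It follows that
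$$PC^2+QS^2+sBCS\ \ge\ 0.3\,(PC^2+QS^2)\ \ge\ 0.3\,\Omega(3+\Omega^2).$$
The total error in (7) is $O((k+\varepsilon)\Omega(1+\Omega)^2)$. So there is a constant $k_0>0$ such that $\varepsilon^{-2}\det DJ\le-\Omega/2$ whenever $k\le k_0$ and $\alpha$ is large.

**Step 4: $k\ge k_0$.** Here $\Omega\to\infty$ uniformly as $\alpha\to\infty$. The formula
$$\Omega=\frac{\alpha(2+6r^2)}{\sqrt{(2+6r^2)^2+a^4}}$$
shows that $\ell=\Lambda\Omega/\Omega$ lies in $[0,2]$. Furthermore,
$$R_1=\Omega\,\big(0,-(1+\ell)S,-C\big)+O(1),\qquad R_2=\Omega^2\big(0,-(1+2\ell)C,S\big)+O(\Omega).$$
By (7),
$$\varepsilon^{-2}\det DJ=-\Omega^3\big((1+\ell)S^2+(1+2\ell)C^2\big)+O(\Omega^2+\varepsilon\Omega^3),$$
which is again at most $-\Omega/2$ for large $\alpha$.

This bound now holds for all $w\ne0$, and by continuity also for $w=0$. Since $\Omega>0$ everywhere, $J$ is a local diffeomorphism.

**Step 5: Properness.** As $|(a,w)|\to\infty$ we have $\mu\to0$, because $\eta=a\mu$ and $\zeta=\mu w$ are bounded. It therefore suffices to show that $|\mu J|\ge\varepsilon$ for small $\mu$.

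Suppose that $|\mu u|=|\eta+\varepsilon\operatorname{Re}\zeta|<\varepsilon$. Then $|\eta|\le3\varepsilon$. For small $\mu$ and $\varepsilon$, equation (4) forces $\nu\ge\frac12$, and hence $\Omega\asymp\varepsilon^{-2}$. From $\mu X^ju=A_j+\varepsilon\operatorname{Re}(\kappa_j\zeta)$ we obtain
$$\frac{\mu Xu}{\varepsilon\Omega}=-\operatorname{Im}\zeta+O(\varepsilon),\qquad\frac{\mu X^2u}{\varepsilon\Omega^2}=-\operatorname{Re}\zeta+O(\varepsilon).$$
Since $|\zeta|^2\ge\frac12$, one of these two numbers has modulus at least $\frac14$. Thus $|\mu J|\ge\varepsilon$ in this case as well. ∎
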